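# Near-Optimal Regret for Online Pandora's Box in Contextual LLM Cascading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online Pandora's Box model of LLM cascading, a decision-maker pays to query some of $A$ APIs, deploys one output, and sees the reward of that output only. Rewards and reservation indices follow generalized linear models of dimensions $d$ and $m$. Belloni, Chen and Wei (2026) prove regret $\widetilde O([d+A(m+\sqrt{md})]\sqrt T)$ over $T$ periods, assuming independent contexts and anti-concentrated reward features. We remove both assumptions and reduce the regret to $\widetilde O(A^{1/4}\sqrt{(d+Am)T})$.

We also prove lower bounds. The dependence on $d$, $m$ and $T$ is optimal up to logarithmic factors, even for deterministic contexts. For adaptive contexts the factor $A^{1/4}$ is necessary as well, so the minimax regret is $\widetilde\Theta(A^{3/4}\sqrt{mT})$ when $d\le Am$, $2\le A\le m^2$ and $T\ge(d+Am)^2$.

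## 1. Introduction

A firm with access to several Large Language Model (LLM) APIs can serve a request by calling them one at a time until it holds an output worth using. This practice is known as LLM cascading (Chen et al. 2025). If output distributions and rewards are known, the optimal cascade is the reservation index policy of Weitzman (1979). In practice they must be learned while requests are being served.

Belloni, Chen and Wei (2026), henceforth BCW, formalize this learning problem. A query reveals an output and its cost, and a reward is observed only for the output that is deployed. They model the shared reward function with $d$ parameters and the reservation index of each of the $A$ APIs with $m$ parameters. Their main result (Theorem 2) is the regret bound
$$\widetilde O\big([d+A(m+\sqrt{md})]\sqrt T\big). \tag{1}$$

The difficulty is that indices are learned from queried outputs, while rewards are learned from deployed ones. BCW connect the two samples by assuming that contexts are independent and that every projection of the reward feature is anti-concentrated. This is restrictive. It gives every projection a second moment of at least $1/\mathrm{polylog}(T)$, so features of bounded norm can satisfy it only if $d\le\mathrm{polylog}(T)$. We ask whether these assumptions are needed, and what the best possible regret is.

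### 1.1. Our Contributions

First, we improve (1) by a factor of at least $A^{1/4}\sqrt m$, up to logarithms, for all $A$, $d$ and $m$. Contexts may be chosen by an adaptive adversary, no anti-concentration is required, and the local-mass condition of BCW is weakened. The policy attaining this rate aggregates exponentially many predictors. A simpler policy runs in polynomial time and still improves (1) under the same weaker assumptions.

Second, we give a regret decomposition that allows optimism to fail occasionally. We use small bonuses and compensate with heavy-tailed randomization. This bounds the relevant reward errors on outputs that were *not* deployed by a fourth moment of the errors on outputs that were.

Third, we prove lower bounds for the model. The table summarizes the results, omitting logarithmic factors.

| Result | Contexts | Anti-concentration | Regret$/\sqrt T$ |
|---|---|---|---|
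| BCW, Theorem 2 | independent | assumed | $d+Am+A\sqrt{md}$ |
| Theorem 2(a) | adaptive | not assumed | $A^{1/4}\sqrt{d+Am}$ |
| Theorem 2(b), polynomial time | adaptive | not assumed | $d+A\sqrt m$ |
| Theorem 3(a), lower bound | deterministic | not assumed | $\sqrt{d+Am}$ |
| Theorem 3(b), lower bound for $A\le m^2$ | adaptive | not assumed | $A^{3/4}\sqrt m$ |

### 1.2. Related Literature

First, our work belongs to the literature on learning in Pandora's Box problems. Without contexts, Liu et al. (2025) obtain $\widetilde O(\sqrt{AT})$ regret, matching the lower bound of Gatmiry et al. (2024). They also obtain $\widetilde O(Am\sqrt T)$ when the context shifts a fixed noise distribution. Hu and Ghuge (2026) treat general monotone stochastic problems. Atsidakou et al. (2024) introduce parametric reservation indices and obtain regret of order $T^{5/6}$. In all of these papers, opening a box reveals its reward. For the feedback studied here, (1) is the best bound that we know of.

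Second, Jin (2026) shows that $k$-dimensional linear contextual bandits with $K$ adaptively chosen arms, $2\le K\le k$, have minimax regret $\widetilde\Theta(K^{1/4}\sqrt{kT})$. The exponent $1/4$ is due to that paper, and our rate equals Jin's at $K=A$ and $k=d+Am$. Jin's theorems do not apply here as stated. A query gives no unbiased observation of an index, only a nonsmooth moment with an unknown slope and an unobserved reward. For the lower bound, our boxes must have separate parameters and share one feature vector.

Finally, we rely on several known techniques.

- The analysis through capped values is due to Kleinberg et al. (2016).
- Learning indices through their defining moment follows Atsidakou et al. (2024) and BCW.
- Our random priorities implement inverse gap weighting (Abe and Long 1999, Foster and Rakhlin 2020).
- Our first-stage estimator is the online Newton step (Hazan et al. 2007, Jun et al. 2017). Regressing on its predictions follows Abbasi-Yadkori et al. (2012).
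- Indexing experts by sequences of corrections follows Ben-David et al. (2009).
- We aggregate by defensive forecasting (Vovk et al. 2005), with the multiplicative update of Cesa-Bianchi et al. (2007).

### 1.3. Notations

We write $[n]=\{1,\dots,n\}$, $y^+=\max\{y,0\}$ and $\|v\|_V=\sqrt{v^\top Vv}$. The projection onto a closed interval $I$ is $\Pi_I$, and $\mathbf e_i$ is the $i$th coordinate vector. Let
$$D:=d+Am,\qquad \epsilon:=\sqrt{D/T}.$$
The symbols $\lesssim$ and $\widetilde O$ hide powers of $\log T$ and factors that depend only on the constants $L,\lambda,S,\kappa,\gamma_0$ of Section 2.

## 2. Model

We use the model of BCW with a more general context process. Let $\mathcal F_{t-1}$ record everything that occurred before period $t$. The context $x_t$ is chosen by an adversary who knows $\mathcal F_{t-1}$ and the true parameters, and who may randomize. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $x_t$. Given $\mathcal G_t$, the potential outputs $\omega_{at}\sim p_a(\cdot\mid x_t)$, $a\in[A]$, are independent of each other and of the random numbers that the decision-maker (DM) draws in period $t$.

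Querying box $a$ reveals $\omega_{at}$ and its cost $c_{at}=c_a(x_t,\omega_{at})\in(0,1)$. The expected reward $\mu_{at}=\mu^*(x_t,\omega_{at})\in[0,1]$ stays hidden. Define
$$h_{at}(z):=\mathbb E[(\mu_{at}-z)^+-c_{at}\mid\mathcal G_t].$$
The *reservation index* $\sigma_{at}=\sigma_a^*(x_t)\in(-1,1)$ is the unique zero of $h_{at}$.

**Assumption 1 (Generalized linear structure).** We have $\mu^*(x,\omega)=G(\theta_*^\top\phi(x,\omega))$ and $\sigma_a^*(x)=\Lambda(\rho_a^\top\psi(x))$, where:

1. The features $\phi\in\mathbb R^d$ and $\psi\in\mathbb R^m$ have norm at most one.
2. $\theta_*\in\Theta$ and $\rho_a\in\mathcal B$, and both sets are convex and compact with diameter at most $S$, where $S\ge1$.
3. The links $G:\mathbb R\to[0,1]$ and $\Lambda:\mathbb R\to[-1,1]$ are nondecreasing and $L$-Lipschitz. They have slope at least $\lambda>0$ on every interval $\{\theta^\top\phi(x,\omega):\theta\in\Theta\}$ and $\{\rho^\top\psi(x):\rho\in\mathcal B\}$, respectively.

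After rescaling the features, this follows from the regularity conditions of BCW.

**Assumption 2 (Slope of the moment).** There are $\bar\sigma\le1$ and $\kappa\in(0,1]$ such that $\Lambda(\rho^\top\psi(x))\le\bar\sigma$ for all $\rho\in\mathcal B$ and all $x$, and $|h_{at}(z)|\ge\kappa|z-\sigma_{at}|$ for all $a$, $t$ and $z\le\bar\sigma$.

Note that $h_{at}(z)=\int_z^{\sigma_{at}}\mathbb P(\mu_{at}>y\mid\mathcal G_t)\,dy$. The local-mass condition of BCW gives $\mathbb P(\mu_{at}>\bar\sigma\mid\mathcal G_t)\ge\kappa$ for such a $\bar\sigma$, so it implies Assumption 2. The assumption also holds with $\bar\sigma=1$ whenever all expected costs are at least $2\kappa$, because $h_{at}$ is convex and $h_{at}(1)\le-2\kappa$.

We use two consequences, the second obtained by letting $z\uparrow\sigma_{at}$:
$$h_{at}(z)=\nu_{at}(z)(\sigma_{at}-z)\ \text{ with }\nu_{at}(z)\in[\kappa,1]\text{ for }z\le\bar\sigma,\qquad \mathbb P(\mu_{at}\ge\sigma_{at}\mid\mathcal G_t)\ge\kappa. \tag{2}$$

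### 2.1. DM's Problem and Regret

The DM knows $T$, the links, the feature maps, the parameter sets and the constants. In period $t$ it sequentially queries a nonempty set $\mathcal A_t$ of distinct boxes and deploys one of them, $a_t$. It then observes $r_t=\mu_{a_tt}+\zeta_t\in[0,\gamma_0]$, where $\gamma_0\ge1$ and $\zeta_t$ has mean zero given everything drawn before it.

Let $U_t^*$ be the largest conditional expected utility available in period $t$ to a DM who knows all primitives. The regret is
$$R_T:=\mathbb E\sum_{t=1}^T\Big[U_t^*-\mu_{a_tt}+\sum_{a\in\mathcal A_t}c_{at}\Big].$$
We assume $T\ge D$. For smaller $T$, querying one box per period already gives $R_T\le2T\le2\sqrt{DT}$.

We write $\sum_{\mathcal Q}$ for $\sum_{t\le T}\sum_{a\in\mathcal A_t}$. The decision to query a box precedes the observation of its output. Hence, for bounded $\mathcal G_t$-measurable $B$ and $z$,
$$\mathbb E\big[\mathbb I\{a\in\mathcal A_t\}\,B\,\{(\mu_{at}-z)^+-c_{at}\}\big]=\mathbb E\big[\mathbb I\{a\in\mathcal A_t\}\,B\,h_{at}(z)\big]. \tag{3}$$

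## 3. Policy and Algorithm

We start from the known value of the benchmark. Let $\xi_{at}:=\min\{\mu_{at},\sigma_{at}\}$.

**Proposition 1 (Weitzman 1979; Kleinberg et al. 2016; BCW, Proposition 1).** $U_t^*=\mathbb E[\max_a\xi_{at}\mid\mathcal G_t]$.

By (3) with $B=1$ and $z=\sigma_{at}$, each incurred cost can be replaced in expectation by $(\mu_{at}-\sigma_{at})^+$. Thus every policy satisfies
$$R_T=\mathbb E\sum_{t=1}^T\Big[\max_a\xi_{at}-\xi_{a_tt}+\sum_{a\in\mathcal A_t\setminus\{a_t\}}(\mu_{at}-\sigma_{at})^+\Big]. \tag{4}$$

Our policy has parameters $q\ge1$ and $\alpha\in(0,1]$. It uses the following estimates, which are constructed in Section 5:

- a central index $\hat\sigma_{at}\in[-1,\bar\sigma]$ and an optimistic index $\tilde\sigma_{at}\ge\hat\sigma_{at}$, both $\mathcal G_t$-measurable;
- a reward estimate $\hat\mu_{at}\in[0,1]$ and a width $w_{at}\ge\sqrt{d/T}$, both determined by $\mathcal G_t$ and $\omega_{at}$.

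**Algorithm 1 (Randomized optimistic cascade).** In each period $t$:

1. Observe $x_t$. For each box draw independent uniform variables $U_{at},U'_{at}$ on $(0,1)$ and set
$$Z_{at}=\min\{\alpha/U_{at},\,2\},\qquad Y_{at}=q\sqrt{\min\{1/U'_{at},\,T\}}.$$
2. Query boxes in decreasing order of the *priority* $P_{at}=\tilde\sigma_{at}+Z_{at}$, breaking ties by label. After querying $a$, compute $\tilde\mu_{at}=\hat\mu_{at}+Y_{at}w_{at}+\epsilon$.
   - If $\tilde\mu_{at}\ge\hat\sigma_{at}$, *accept* the output: stop and deploy it.
   - Otherwise, if no box remains, or if the largest $\tilde\mu$ seen in this period is at least the next priority, stop and deploy an output with the largest $\tilde\mu$.
3. Observe $r_t$ and update the estimates.

Boxes are ordered by the optimistic index but accepted against the central one. Consequently, an output that appears to contribute to the moment $(\mu_{at}-z)^+$ at some $z\ge\hat\sigma_{at}$ is deployed, and its reward is observed. Our estimators evaluate the moment only at such $z$.

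### 3.1. Randomized Optimism and Regret Decomposition

Give every box, queried or not, a *score* $K_{at}$. It equals $P_{at}$ if $\tilde\mu_{at}\ge\hat\sigma_{at}$, and $\tilde\mu_{at}$ otherwise. Define
$$M_{at}:=\max_{b\ne a}K_{bt},\qquad \tau_{at}:=\min\{\hat\sigma_{at},M_{at}\},\qquad e_{at}:=\mu_{at}-\hat\mu_{at},$$
$$\chi_{at}:=e_{at}\,\mathbb I\{a\in\mathcal A_t,\ \mu_{at}+\epsilon>\tau_{at},\ e_{at}>qw_{at}\}.$$
So $\chi_{at}$ is the error on a queried output that is good enough to matter and is underestimated by more than $qw_{at}$.

Write $e_t=e_{a_tt}$ and $w_t=w_{a_tt}$, and let $N=\mathbb E\sum_t|\mathcal A_t|$. The reward errors are measured by
$$\mathcal E_w=\mathbb E\sum_tw_t^2,\qquad \mathcal E_2=\mathbb E\sum_te_t^2,\qquad \mathcal E_4=\mathbb E\sum_t\frac{e_t^4}{w_t^2},\qquad \mathcal E_\chi=\mathbb E\sum_{\mathcal Q}\chi_{at}^2,$$
and the index errors by
$$\mathcal E_\sigma=\mathbb E\sum_{\mathcal Q}(\hat\sigma_{at}-\sigma_{at})^2,\qquad \mathcal E_+=\mathbb E\sum_{\mathcal Q}(\tilde\sigma_{at}-\hat\sigma_{at})^2,\qquad \mathcal E_-=\mathbb E\sum_{\mathcal Q}\big((\sigma_{at}-\tilde\sigma_{at})^+\big)^2.$$

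**Theorem 1 (Regret decomposition).** Under Assumption 2, Algorithm 1 satisfies
$$\mathcal E_\chi\le\frac{\mathcal E_4}{q^2},\qquad \kappa N\le T\Big(1+\frac{\mathcal E_\sigma}{D}+\frac{\mathcal E_\chi}{q^2d}\Big), \tag{5}$$
and
$$\begin{aligned}R_T\le{}&\sqrt{DT}+AT\alpha\Big(1+\log\frac2\alpha\Big)+\frac{\mathcal E_-}{4\alpha}+\sqrt{T\mathcal E_+}+\sqrt{T\mathcal E_2}\\&+\sqrt N\Big(\sqrt{\mathcal E_\sigma}+2\sqrt{\mathcal E_\chi}+q\sqrt{(1+\log T)\,\mathcal E_w}\Big).\end{aligned} \tag{6}$$

The first inequality in (5) replaces anti-concentration. A relevant output that is underestimated by $y>q$ widths is still deployed with probability at least $q^2/y^2$, so such errors cannot stay hidden.

In (6), the best choice of $\alpha$ makes underestimated indices cost about $\sqrt{AT\mathcal E_-}$, whereas optimism costs only $\sqrt{T\mathcal E_+}$. We will achieve $\mathcal E_+\lesssim q^2D$ and $\mathcal E_-\lesssim D/q^2$. The two costs then balance at $q=A^{1/4}$. All proofs are in the electronic companion.

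## 4. Online Estimation Tools

The reward and index estimators share three deterministic procedures. Consider steps $s=1,\dots,n$, where $n\le T$, with features $f_s\in\mathbb R^k$ of norm at most one. An unknown $u_*$ lies in a convex compact set $\mathcal U$ of diameter at most $S$. Let
$$V_s=I+\sum_{i<s}f_if_i^\top,\qquad \ell_s=\|f_s\|_{V_s^{-1}}.$$
The elliptical potential lemma (Abbasi-Yadkori et al. 2011, Lemma 11) gives
$$\sum_{s\le n}\ell_s^2\le2k\log(1+T). \tag{7}$$

### 4.1. Newton Estimates

Fix $u_1\in\mathcal U$ and $\gamma>0$. Given feedback $g_s\in\mathbb R$, let $u_{s+1}$ be the projection of $u_s+\gamma g_sV_{s+1}^{-1}f_s$ onto $\mathcal U$ in the norm $\|\cdot\|_{V_{s+1}}$. Write $\delta_s=f_s^\top(u_*-u_s)$.

**Lemma 1.** $\displaystyle\|u_{n+1}-u_*\|_{V_{n+1}}^2\le S^2+\sum_{s\le n}\big(\delta_s^2-2\gamma g_s\delta_s+\gamma^2g_s^2\ell_s^2\big)$.

### 4.2. Corrected Predictors

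Standard confidence intervals have width about $\sqrt k\,\ell_s$. A smaller width $b\ell_s$ is also valid, provided that the predictor is occasionally corrected. We create one expert for each possible sequence of corrections.

Let $\mathcal J=\{j\in\mathbb Z^T:\|j\|_1\le S^2(T+1)\}$. For a scale $b\ge1$ and $j\in\mathcal J$, expert $(b,j)$ starts at $v_1=u_1$. At step $s$ it computes
$$v_s'=v_s+j_sb\,\frac{V_s^{-1}f_s}{\ell_s},\qquad \hat y_s=f_s^\top v_s',\qquad v_{s+1}=v_s'+V_{s+1}^{-1}f_s\,(f_s^\top u_s-\hat y_s),$$
with $v_s'=v_s$ if $f_s=0$. Its prediction is $\hat y_s$.

**Lemma 2.** For each $b\ge1$ there is $j^*\in\mathcal J$ such that expert $(b,j^*)$ satisfies
$$|\hat y_s-f_s^\top u_*|\le b\ell_s\quad\text{for all }s\le n,\qquad \|j^*\|_1\le\frac{S^2+\sum_{s\le n}\delta_s^2}{b^2}.$$
Moreover, $j_s^*$ and this expert's prediction $\hat y_s$ are determined by $u_*$, $f_s$ and the steps before $s$.

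We call $(b,j^*)$ the *correct expert* at scale $b$. Let $\pi(j)\propto T^{-2\|j\|_1}$ be a prior on $\mathcal J$. Its normalizing sum is at most $\big(\frac{1+T^{-2}}{1-T^{-2}}\big)^T\le\exp(3/T)$, so
$$\log(1/\pi(j))\le3/T+2\|j\|_1\log T. \tag{8}$$

### 4.3. Aggregating Intervals

Take finitely many experts $i$ with positive initial weights $W_1^i$ that sum to one. At step $s$, each announces a nonempty closed interval $I_s^i$ inside a common closed interval $J_s\subseteq[-1,1]$. The *forecast* $z_s$ is the smallest solution in $J_s$ of
$$\sum_iW_s^i\,\big(\Pi_{I_s^i}(z)-z\big)=0.$$
The *bet* of expert $i$ is $B_s^i=\Pi_{I_s^i}(z_s)-z_s$. After feedback $g_s'$, its weight becomes $W_{s+1}^i=W_s^i(1+\eta g_s'B_s^i)$.

**Lemma 3.** Suppose $|g_s'|\le\Gamma$ and $0<\eta\le1/(4\Gamma)$. Then the forecasts exist, and every expert $i$ satisfies
$$\sum_{s\le n}\big(g_s'B_s^i-\eta\Gamma^2(B_s^i)^2\big)\le\eta^{-1}\log(1/W_1^i).$$

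This procedure needs feedback only at its own forecast, which suits the acceptance rule of Algorithm 1.

## 5. Results under Unknown Reward Function

Each procedure of Section 4 can be evaluated at a candidate next feature without being updated. The estimates below are computed in this way, and all updates take place at the end of a period.

### 5.1. Estimating Rewards

Here the steps are the periods, $\mathcal U=\Theta$, and $f_t=\phi(x_t,\omega_{a_tt})$ is the deployed feature. Let $\Phi_t$ denote the matrix $V_t$. Let $\theta_t$ be the Newton estimate with $\gamma=2/\lambda$ and $g_t=r_t-G(\theta_t^\top f_t)$. With $\phi_{at}=\phi(x_t,\omega_{at})$, define
$$\bar\mu_{at}=G(\theta_t^\top\phi_{at}),\qquad w_{at}=\|\phi_{at}\|_{\Phi_t^{-1}}+\sqrt{d/T},\qquad \beta^2=S^2+3\gamma^2\gamma_0^2\,d\log(1+T).$$

Let $\mathcal S$ be the set of powers of two in $[1,\beta]$. We aggregate the experts $(b,j)\in\mathcal S\times\mathcal J$ on $J_t=[0,1]$, with initial weights $\pi(j)/|\mathcal S|$. Expert $(b,j)$ announces $[G(\hat y_t-b\ell_t),\,G(\hat y_t+b\ell_t)]$. The feedback is $g_t'=r_t-z_t$, and $\eta=1/(4\gamma_0^2)$.

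The estimate $\hat\mu_{at}$ is the forecast at the candidate feature $\phi_{at}$, projected onto $[\bar\mu_{at}-L\beta w_{at},\ \bar\mu_{at}+L\beta w_{at}]$.

**Proposition 2 (Reward errors).** Under Assumption 1, for any non-anticipating choice of deployed outputs,
$$\mathcal E_w\lesssim d,\qquad\mathcal E_2\lesssim d,\qquad\mathcal E_4\lesssim d.$$
If $\bar\mu_{at}$ is used in place of $\hat\mu_{at}$, the first two bounds still hold and $\mathcal E_4\lesssim d^2$.

### 5.2. Estimating Indices

Each box $a$ runs its own copy of the procedures. Its steps are the periods in which it is queried, with $\mathcal U=\mathcal B$ and feature $\psi(x_t)$. Let $\ell_{at}$ denote its value of $\ell$ at the candidate feature $\psi(x_t)$.

The central index is $\hat\sigma_{at}=\Lambda(\rho_{at}^\top\psi(x_t))$, where $\rho_{at}$ is the Newton estimate with
$$\gamma=\frac2{\kappa\lambda},\qquad g_{at}=(\hat\mu_{at}-\hat\sigma_{at})^+-c_{at}.$$

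For the optimistic index we aggregate two kinds of experts on $J_{at}=[\hat\sigma_{at},\bar\sigma]$.

- The *anchor* has initial weight $1/T$ and announces the single point $\hat\sigma_{at}$.
- Expert $(q,j)$, for $j\in\mathcal J$, has initial weight $(1-1/T)\pi(j)$. With prediction $\hat y$, it announces $[\Pi_{J_{at}}(\Lambda(\hat y-q\ell_{at})),\ \bar\sigma]$.

Let $z_{at}$ be the forecast. We set
$$\eta=\frac\kappa8,\qquad g_{at}'=\big(\min\{1,\hat\mu_{at}+qw_{at}\}-z_{at}\big)^+-c_{at},\qquad \tilde\sigma_{at}=z_{at}+2Lq\ell_{at}.$$

The experts $(q,j)$ only bet upward, so an overestimated reward cannot make such a bet lose more. They are harmed only by the rare underestimates $\chi_{at}$. The anchor keeps the forecast from drifting too high.

**Proposition 3 (Index errors).** Suppose Assumptions 1 and 2 hold, and let $\bar D=Am+\mathcal E_2+\mathcal E_\chi$. In Algorithm 1:

(a) $\mathcal E_\sigma\lesssim\bar D$, whichever optimistic indices $\tilde\sigma_{at}\ge\hat\sigma_{at}$ are used.

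(b) With the optimistic indices above and $q^2\le T$,
$$\mathcal E_-\lesssim\mathcal E_\chi+\bar D/q^2,\qquad\mathcal E_+\lesssim\bar D+q^2(Am+\mathcal E_w).$$

### 5.3. Regret Analysis under Unknown Reward Function

Combining Theorem 1 with Propositions 2 and 3 gives our main result.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let the contexts be chosen by any adaptive adversary.

(a) With the estimators of Sections 5.1 and 5.2, $q=A^{1/4}$ and $\alpha=A^{-3/4}\epsilon$, Algorithm 1 has
$$R_T\le\widetilde O\Big(A^{1/4}\sqrt{(d+Am)\,T}\Big).$$

(b) With $\hat\mu_{at}=\bar\mu_{at}$, $\tilde\sigma_{at}=\hat\sigma_{at}$, $q=\sqrt d$ and $\alpha=A^{-1/2}\epsilon$, Algorithm 1 has
$$R_T\le\widetilde O\big((d+A\sqrt m)\sqrt T\big).$$

Neither bound contains a product of $d$ and $m$, so the cross term $A\sqrt{md}$ in (1) is avoidable. The policy in (b) uses no experts. Per period it needs polynomially many arithmetic operations and at most $A+1$ convex projections.

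## 6. Lower Bounds

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $A\ge2$ and $T\ge D^2$, and consider the instances that satisfy Assumptions 1 and 2 with $L=\lambda=\gamma_0=1$, $S=2$ and $\kappa=1/2$. For every policy:

(a) Some instance with a deterministic context sequence has $R_T\ge c\sqrt{(d+Am)T}$.

(b) If $A\le m^2$, some instance with adaptive contexts has $R_T\ge c\,A^{3/4}\sqrt{mT/\log A}$, even when the reward function is known.

The instances also satisfy the local-mass condition of BCW. In (b), the adversary repeatedly picks a box and presents a context aligned with that box's parameter. A coupling makes this context uniformly distributed given the DM's information, so it does not reveal which box was picked. The DM must therefore search among the boxes afresh each time.

**Corollary 1.** If $2\le A\le m^2$, $d\le Am$ and $T\ge D^2$, the minimax regret over these instances with adaptive contexts is $\widetilde\Theta(A^{3/4}\sqrt{mT})$.

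## 7. Conclusion

Learning a cascade from deployed rewards requires neither independent contexts nor anti-concentrated features. Its regret grows with the square root of the number of unknown parameters, times at most $A^{1/4}$.

Our results leave three gaps. For independent contexts, our upper and lower bounds differ by the factor $A^{1/4}$. For adaptive contexts, we prove this factor necessary only in the range of Corollary 1. Finally, we do not attain the rate of Theorem 2(a) in polynomial time.

# Electronic Companion

## EC.1. Proof of Theorem 1

We omit the subscript $t$ when working within one period.

**Step 1: Properties of the policy.** Every box has $K_a\le P_a$. When the search stops, the deployed score is at least every other observed score and every remaining priority. So $a_t$ maximizes $K_a$ over all of $[A]$. It follows that $M_a=K_{a_t}$ for $a\ne a_t$, and that $M_a\ge P_a$ for $a\notin\mathcal A_t$.

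A queried box with $\tilde\mu_a>\tau_a$ is deployed. Indeed, either it is accepted, or $\tau_a<\tilde\mu_a<\hat\sigma_a$, in which case $K_a=\tilde\mu_a>\tau_a=M_a$.

A queried box that is not deployed therefore has $\tau_a\ge\tilde\mu_a\ge\hat\mu_a+qw_a+\epsilon$. Equivalently, $\mu_a+\epsilon-\tau_a\le e_a-qw_a$. Thus, for $a\in\mathcal A_t\setminus\{a_t\}$,
$$(\mu_a-\tau_a)^+\le\chi_a,\qquad\text{and}\qquad\mu_a+\epsilon>\tau_a\ \text{ implies }\ \chi_a>qw_a. \tag{9}$$

Finally, given $\mathcal G_t$, the event $\{a\in\mathcal A_t\}$ does not depend on $(\omega_a,Y_a)$, and $M_a$ does not depend on $(\omega_a,Y_a,Z_a)$.

**Step 2: The bound on $\mathcal E_\chi$.** Condition on $\mathcal G_t$, all potential outputs, and all of the period's random numbers except $U'_a$. This fixes $\chi_a$, $e_a$, $w_a$ and $\tau_a$.

Suppose $\chi_a>0$. Then $a$ is queried and $q<e_a/w_a\le\sqrt T$. With probability $q^2w_a^2/e_a^2$ we have $Y_a\ge e_a/w_a$. In that case $\tilde\mu_a\ge\mu_a+\epsilon>\tau_a$, so $a$ is deployed. Hence
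$$\mathbb E\,\chi_a^2\le q^{-2}\,\mathbb E\big[\mathbb I\{a=a_t\}\,e_a^4/w_a^2\big].$$
Summing over $a$ and $t$ gives $\mathcal E_\chi\le\mathcal E_4/q^2$.

**Step 3: The number of queries.** By (2) and Step 1, $\kappa N\le\mathbb E\sum_{\mathcal Q}\mathbb I\{\mu_{at}\ge\sigma_{at}\}$. Deployed boxes contribute at most $T$ to this sum.

For any other queried box with $\mu_a\ge\sigma_a$, either $\hat\sigma_a-\sigma_a\ge\epsilon$, or $\mu_a+\epsilon>\hat\sigma_a\ge\tau_a$. In the second case (9) gives $\chi_a^2>q^2d/T$. Therefore
$$\kappa N\le T+\frac{\mathcal E_\sigma}{\epsilon^2}+\frac{T\mathcal E_\chi}{q^2d},$$
which completes the proof of (5).

**Step 4: The regret.** Since $M_a=K_{a_t}$ for $a\ne a_t$, the bracket in (4) is at most
$$(K_{a_t}-\xi_{a_t})^++\sum_{a\in\mathcal A_t\setminus\{a_t\}}\big[(\xi_a-M_a)^++(\mu_a-\sigma_a)^+\big]+\sum_{a\notin\mathcal A_t}(\sigma_a-M_a)^+.$$
We bound the three parts in turn.

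*The deployed box.* The definition of the score gives $K_a\le P_a-\hat\sigma_a+\min\{\tilde\mu_a,\hat\sigma_a\}$. For $a=a_t$ this yields
$$(K_a-\xi_a)^+\le Z_a+(\tilde\sigma_a-\hat\sigma_a)+|\hat\sigma_a-\sigma_a|+|e_a|+Y_aw_a+\epsilon.$$

*Other queried boxes.* Both $M_a$ and $\hat\sigma_a$ are at least $\tau_a$. By (9), each summand is at most $2\chi_a+|\hat\sigma_a-\sigma_a|$.

*Unqueried boxes.* Condition on $\mathcal G_t$ and on the outputs and random numbers of all boxes other than $a$. This fixes $u=M_a-\tilde\sigma_a$ and $y=(\sigma_a-\tilde\sigma_a)^+\le2$. If $a$ is unqueried, then $u\ge Z_a\ge\alpha$. So the summand vanishes unless $\alpha\le u<y$.

In that case the summand is at most $y-u\le y^2/(4u)$. Moreover, $a$ is queried whenever $Z_a>u$, which has probability $\alpha/u$. Hence
$$\mathbb E\big[\mathbb I\{a\notin\mathcal A_t\}(\sigma_a-M_a)^+\big]\le\frac1{4\alpha}\,\mathbb E\big[\mathbb I\{a\in\mathcal A_t\}\,y^2\big].$$
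These terms sum to at most $\mathcal E_-/(4\alpha)$.

*Summation.* We have $\mathbb EZ_{a_t}\le\sum_a\mathbb EZ_a=A\alpha(1+\log(2/\alpha))$. Also $\mathbb EY_a^2=q^2(1+\log T)$, and $Y_a$ is independent of $\{a\in\mathcal A_t\}$, so
$$\mathbb E\sum_tY_{a_tt}^2\le\mathbb E\sum_{\mathcal Q}Y_{at}^2=q^2(1+\log T)N.$$
Using $\epsilon T=\sqrt{DT}$ and applying the Cauchy–Schwarz inequality to each remaining sum gives (6). ∎

## EC.2. Proofs for Section 4

**Proof of Lemma 1.** Projection does not increase the distance to $u_*$. Expanding the square gives
$$\|u_{s+1}-u_*\|_{V_{s+1}}^2\le\|u_s-u_*\|_{V_s}^2+\delta_s^2-2\gamma g_s\delta_s+\gamma^2g_s^2\|f_s\|_{V_{s+1}^{-1}}^2.$$
Use $\|f_s\|_{V_{s+1}^{-1}}\le\ell_s$ and sum over $s$. ∎

**Proof of Lemma 2.** Define $j^*$ recursively. Let $y_s=f_s^\top(u_*-v_s)/(b\ell_s)$, and let $j_s^*$ be $y_s$ rounded toward zero. Set $j_s^*=0$ if $f_s=0$ or $s>n$. This choice uses only the information stated in the lemma, and
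$$|\hat y_s-f_s^\top u_*|=b\ell_s|j_s^*-y_s|\le b\ell_s.$$
Since $j_s^*y_s\ge(j_s^*)^2\ge|j_s^*|$,
$$\|v_s'-u_*\|_{V_s}^2=\|v_s-u_*\|_{V_s}^2-2b^2j_s^*y_s+b^2(j_s^*)^2\le\|v_s-u_*\|_{V_s}^2-b^2|j_s^*|.$$

Next, $v_{s+1}$ minimizes $F(v)=\|v-v_s'\|_{V_s}^2+(f_s^\top u_s-f_s^\top v)^2$, so $F(v)=F(v_{s+1})+\|v-v_{s+1}\|_{V_{s+1}}^2$. Taking $v=u_*$ and using $F\ge0$ gives
$$\|v_{s+1}-u_*\|_{V_{s+1}}^2\le\|v_s'-u_*\|_{V_s}^2+\delta_s^2.$$
The last two displays telescope to $b^2\|j^*\|_1\le S^2+\sum_s\delta_s^2$. Finally, $|\delta_s|\le S$ shows that $j^*\in\mathcal J$. ∎

**Proof of Lemma 3.** We have $|\eta g_s'B_s^i|\le1/2$, so the weights stay positive. The sum defining $z_s$ is continuous in $z$, nonnegative at the left end of $J_s$ and nonpositive at the right end. A smallest root therefore exists.

The choice of $z_s$ keeps the total weight equal to one, so $W_1^i\prod_s(1+\eta g_s'B_s^i)\le1$. Take logarithms and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. ∎

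## EC.3. Reward Estimation

**Proof of Proposition 2.** The bound $\mathcal E_w\lesssim d$ follows from (7).

*The Newton estimate.* By Assumption 1, $g_t\delta_t\ge\lambda\delta_t^2+\zeta_t\delta_t$, and $|g_t|\le\gamma_0$. Since $\gamma\lambda=2$, Lemma 1 and (7) give, for every $n\le T$,
$$\|\theta_{n+1}-\theta_*\|_{\Phi_{n+1}}^2+3\sum_{t\le n}\delta_t^2\le S^2+2\gamma^2\gamma_0^2d\log(1+T)-2\gamma\sum_{t\le n}\zeta_t\delta_t.$$
The last sum is a martingale, so $\mathbb E\sum_t\delta_t^2\le\beta^2$.

Conditionally on the past, $\zeta_t$ lies in an interval of length $\gamma_0$. By Hoeffding's lemma,
$$\exp\Big(-y\sum_{t\le n}\zeta_t\delta_t-\frac{y^2\gamma_0^2}{8}\sum_{t\le n}\delta_t^2\Big)$$
is a supermartingale for each $y>0$. Take $y=4/(\gamma\gamma_0^2)$ and apply Ville's inequality. With probability at least $1-T^{-2}$,
$$-2\gamma\sum_{t\le n}\zeta_t\delta_t\le\sum_{t\le n}\delta_t^2+\gamma^2\gamma_0^2\log T\quad\text{for all }n\le T.$$
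Call this the good event. On it, $\|\theta_t-\theta_*\|_{\Phi_t}\le\beta$ for all $t$, and hence
$$|\mu_{at}-\bar\mu_{at}|\le L\beta w_{at}. \tag{10}$$
Since $e_t^4/w_t^2\le T$ always, the complement of the good event contributes at most $1$ to $\mathcal E_4$.

For the estimate $\bar\mu$, we conclude that $\mathcal E_2\le L^2\beta^2\lesssim d$ and $\mathcal E_4\le L^2\beta^2\mathcal E_2+1\lesssim d^2$.

*The aggregated estimate.* Fix $b\in\mathcal S$, and let $B_t^b$ be the bet of the correct expert at scale $b$. By Lemma 2, its interval contains $\mu_{a_tt}$ and has length at most $2Lbw_t$. Thus
$$(\mu_{a_tt}-z_t)B_t^b\ge(B_t^b)^2,\qquad|B_t^b|\ge|\mu_{a_tt}-z_t|-2Lbw_t.$$
The bet is determined before $\zeta_t$ is drawn, so $\mathbb E[g_t'B_t^b]\ge\mathbb E(B_t^b)^2$.

Lemma 3 holds on every sample path for all experts, and therefore for the correct one. With $\Gamma=\gamma_0$, it combines with (8) and Lemma 2 to give
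$$\frac34\,\mathbb E\sum_t(B_t^b)^2\le4\gamma_0^2\Big(\log|\mathcal S|+\frac3T+\frac{4\beta^2\log T}{b^2}\Big)\lesssim\frac d{b^2}, \tag{11}$$
where the last step uses $b\le\beta$.

On the good event, (10) shows that the projection defining $\hat\mu$ is onto an interval that contains the true reward. Hence $|e_t|\le|\mu_{a_tt}-z_t|$ and $|e_t|\le2L\beta w_t$. There are two cases.

- If $|e_t|\le4Lw_t$, then $e_t^4/w_t^2\le256L^4w_t^2$.
- Otherwise, some $b\in\mathcal S$ satisfies $4Lbw_t<|e_t|\le8Lbw_t$. Then $|B_t^b|\ge|e_t|/2$, and so $e_t^4/w_t^2\le256L^2b^2(B_t^b)^2$.

By (11),
$$\mathcal E_4\le1+256L^4\mathcal E_w+256L^2\sum_{b\in\mathcal S}b^2\,\mathbb E\sum_t(B_t^b)^2\lesssim d.$$
Finally, $\mathcal E_2\le\sqrt{\mathcal E_4\mathcal E_w}\lesssim d$. ∎

## EC.4. Index Estimation

**Proof of Proposition 3(a).** Write $g_{at}=(\mu_{at}-\hat\sigma_{at})^+-c_{at}+o_{at}$, where
$$o_{at}=(\hat\mu_{at}-\hat\sigma_{at})^+-(\mu_{at}-\hat\sigma_{at})^+.$$
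For the deployed box, $|o_{at}|\le|e_t|$. Any other queried box was not accepted, so $\hat\mu_{at}<\hat\sigma_{at}$, and (9) gives $|o_{at}|=(\mu_{at}-\hat\sigma_{at})^+\le\chi_{at}$. Therefore $\mathbb E\sum_{\mathcal Q}o_{at}^2\le\mathcal E_2+\mathcal E_\chi$.

Let $\delta_{at}=\psi(x_t)^\top(\rho_a-\rho_{at})$, which is $\mathcal G_t$-measurable. By (2) and Assumption 1, $h_{at}(\hat\sigma_{at})\delta_{at}\ge\kappa\lambda\delta_{at}^2$.

Sum Lemma 1 over the boxes and take expectations. Using (3), (7), $|g_{at}|\le2$ and $\gamma\kappa\lambda=2$, we obtain
$$3\,\mathbb E\sum_{\mathcal Q}\delta_{at}^2\le AS^2+8\gamma^2Am\log(1+T)+2\gamma\,\mathbb E\sum_{\mathcal Q}|o_{at}\delta_{at}|.$$
Since $2\gamma|o\delta|\le\delta^2+\gamma^2o^2$, it follows that
$$\mathbb E\sum_{\mathcal Q}\delta_{at}^2\lesssim\bar D. \tag{12}$$
The claim follows because $\Lambda$ is $L$-Lipschitz. ∎

**Proof of Proposition 3(b).** Let $\check\mu_{at}=\min\{1,\hat\mu_{at}+qw_{at}\}$. Write $g_{at}'=(\mu_{at}-z_{at})^+-c_{at}+o_{at}'$, where
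$$o_{at}'=(\check\mu_{at}-z_{at})^+-(\mu_{at}-z_{at})^+.$$
Consider a queried box, and recall that $z_{at}\ge\hat\sigma_{at}\ge\tau_{at}$.

- If $o_{at}'<0$, then $\mu_{at}>z_{at}$ and $\mu_{at}>\check\mu_{at}$. The latter gives $e_{at}>qw_{at}$, so $\chi_{at}=e_{at}\ge|o_{at}'|$.
- If $o_{at}'>0$, then $\tilde\mu_{at}\ge\check\mu_{at}>\hat\sigma_{at}$, so the output is accepted.

Together these give
$$-\chi_{at}\le o_{at}'\le\bar o_{at}:=\mathbb I\{a=a_t\}\,(|e_t|+qw_t). \tag{13}$$
We now apply Lemma 3 to two experts. In both cases $\Gamma=2$ and $\eta\Gamma^2=\kappa/2$.

*The correct expert.* Its prediction $\hat y$ satisfies $\sigma_{at}-2Lq\ell_{at}\le\Lambda(\hat y-q\ell_{at})\le\sigma_{at}\le\bar\sigma$. Its bet is therefore $B_{at}=(\Lambda(\hat y-q\ell_{at})-z_{at})^+$, which is $\mathcal G_t$-measurable by Lemma 2. Moreover,
$$(\sigma_{at}-\tilde\sigma_{at})^+\le B_{at}\le(\sigma_{at}-z_{at})^+.$$
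By (2), $h_{at}(z_{at})B_{at}\ge\kappa B_{at}^2$.

Sum Lemma 3 over the boxes. Using (3), (8), (13), Lemma 2 and $-\log(1-1/T)\le2/T$, we get
$$\mathbb E\sum_{\mathcal Q}\Big(\frac\kappa2B_{at}^2-\chi_{at}B_{at}\Big)\le\frac8\kappa\Big[\frac{5A}T+\frac{2\log T}{q^2}\Big(AS^2+\mathbb E\sum_{\mathcal Q}\delta_{at}^2\Big)\Big].$$
By (12) and $q^2\le T$, the right side is $\lesssim\bar D/q^2$. Since $\chi B\le\kappa B^2/4+\chi^2/\kappa$,
$$\mathcal E_-\le\mathbb E\sum_{\mathcal Q}B_{at}^2\lesssim\mathcal E_\chi+\bar D/q^2.$$

*The anchor.* Its bet is $-y_{at}$, where $y_{at}=z_{at}-\hat\sigma_{at}\ge0$. By (2), $-h_{at}(z_{at})\ge\kappa y_{at}-|\hat\sigma_{at}-\sigma_{at}|$. Lemma 3, (3) and (13) give
$$\mathbb E\sum_{\mathcal Q}\Big(\frac\kappa2y_{at}^2-y_{at}\big(|\hat\sigma_{at}-\sigma_{at}|+\bar o_{at}\big)\Big)\le\frac{8A\log T}\kappa.$$
Absorbing the product as before,
$$\mathbb E\sum_{\mathcal Q}y_{at}^2\lesssim A+\mathcal E_\sigma+\mathcal E_2+q^2\mathcal E_w\lesssim\bar D+q^2\mathcal E_w.$$
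Finally, $\tilde\sigma_{at}-\hat\sigma_{at}=y_{at}+2Lq\ell_{at}$, and $\sum_{\mathcal Q}\ell_{at}^2\lesssim Am$ by (7). This gives the bound on $\mathcal E_+$. ∎

## EC.5. Regret under Unknown Reward Function

**Proof of Theorem 2.** In both parts, $A\le D\le T$ implies $\alpha\le1$ and $\log(2/\alpha)\lesssim1$.

(a) Proposition 2 and (5) give $\mathcal E_w,\mathcal E_2\lesssim d$ and $\mathcal E_\chi\lesssim d/q^2$. Hence $\bar D\lesssim D$. Since $q^2=\sqrt A\le T$, Proposition 3 gives
$$\mathcal E_\sigma\lesssim D,\qquad\mathcal E_-\lesssim D/q^2,\qquad\mathcal E_+\lesssim q^2D.$$
By (5), $N\lesssim T$. Substituting into (6),
$$R_T\lesssim q\sqrt{DT}+AT\alpha+\frac D{q^2\alpha}=3A^{1/4}\sqrt{DT}.$$

(b) Now $\mathcal E_w,\mathcal E_2\lesssim d$ and $\mathcal E_\chi\lesssim d^2/q^2=d$. Proposition 3(a) and (5) give $\mathcal E_\sigma\lesssim D$ and $N\lesssim T$. Also $\mathcal E_+=0$ and $\mathcal E_-\le\mathcal E_\sigma$. By (6),
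$$R_T\lesssim d\sqrt T+\sqrt{ADT}.$$
It remains to note that $\sqrt{AD}\le\sqrt{Ad}+A\sqrt m\le d+2A\sqrt m$. ∎

## EC.6. Proof of Theorem 3

Let $\Lambda$ be smooth, strictly increasing and 1-Lipschitz, with limits $\pm1$ and with $\Lambda(y)=y$ on $[-3/4,3/4]$. Let $G(y)=(1+\Lambda(2y))/2$, so that $G(y)=1/2+y$ on $[-3/8,3/8]$.

We draw the parameters at random and bound the average regret, which gives the bound for some realization. We may condition on the DM's random seed. All terms in (4) are nonnegative, so leftover periods can be ignored. We use $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(p'))\le(p-p')^2/(p'(1-p'))$ throughout.

### EC.6.1. Instances with Constant Rewards

Take $\phi\equiv0$ and $r_t\equiv1/2$. Suppose all indices lie in $[-\Delta,\Delta]$, where $\Delta\le1/8$. A box with index $\sigma$ outputs its own cost, which is $1/4$ with probability $1/2+2\sigma$ and $3/4$ otherwise. Its mean cost is $1/2-\sigma$, so its index is indeed $\sigma$. Assumption 2 holds with $\bar\sigma=1/8$.

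The KL divergence between the cost laws at $\sigma$ and $\sigma'$ is at most $22(\sigma-\sigma')^2$. The bracket in (4) is at least
$$\sum_{a\in\mathcal A_t}\Big(\max_b\sigma_{bt}-\sigma_{at}\Big)+\frac38\big(|\mathcal A_t|-1\big). \tag{14}$$

We use the following standard argument (Auer et al. 2002). In a stretch of $n$ periods, let $N_a$ count how many of the first $n$ queries go to box $a$. Let $\mathcal C$ be a set of at least two boxes, and let $\mathbb P_0$ and $\mathbb P_a$, $a\in\mathcal C$, be laws of these queries and their costs. Suppose that
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le88\Delta^2\,\mathbb E_0N_a\quad\text{for all }a\in\mathcal C,\qquad n\Delta^2\le|\mathcal C|/704.$$
Then Pinsker's and Jensen's inequalities give
$$\frac1{|\mathcal C|}\sum_{a\in\mathcal C}\mathbb E_aN_a\le\frac n{|\mathcal C|}+n\sqrt{\frac{44\,n\Delta^2}{|\mathcal C|}}\le\frac{3n}4. \tag{15}$$

### EC.6.2. Proof of Part (a)

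It suffices to prove a bound of order $\sqrt{AmT}$ and, for $d\ge2$, a bound of order $\sqrt{dT}$.

*The index term.* Use the instances of EC.6.1 with $m$ stretches of $n=\lfloor T/m\rfloor$ periods and $\Delta^2=A/(704n)$. In stretch $i$, let $\psi=\mathbf e_i$. Independently for each $i$, one uniformly chosen box has $i$th coefficient $\Delta$, and the other boxes have $0$.

Since $T\ge D^2$, we have $\Delta\le1/8$, and $\mathcal B=[0,\Delta]^m$ has diameter at most one. Let $\mathbb P_0$ be the law under which all indices in the stretch vanish. By (14) and (15), each stretch has regret at least $n\Delta/4$. The total is of order $\sqrt{AmT}$.

*The reward term.* Use $d-1$ stretches of $n=\lfloor T/(d-1)\rfloor$ periods, with Bernoulli rewards and $\Delta^2=1/(74n)$. Let $\theta_*=(\Delta s_1,\dots,\Delta s_{d-1},1/4)$ with independent uniform signs $s_i$. In stretch $i$ the outputs are the following feature vectors.

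- Box 1 yields $\mathbf e_d$ or $\mathbf e_i-\mathbf e_d$ with equal probability, at cost $1/8$.
- Box 2 yields $\mathbf e_d$ or $-\mathbf e_i-\mathbf e_d$ with equal probability, at cost $1/8$.
- Every other box yields $\mathbf e_d$, at cost $3/4$.

The expected rewards are $3/4$ and $1/4\pm\Delta$. Boxes 1 and 2 have index $1/2$, and the others have index $0$. Take $\psi\equiv\mathbf e_1$, $\mathcal B=[0,1/2]\,\mathbf e_1$, $\bar\sigma=1/2$ and $\Theta=[-\Delta,\Delta]^{d-1}\times\{1/4\}$. Both assumptions hold after dividing $\phi$ by $\sqrt2$ and multiplying $\Theta$ by $\sqrt2$.

Flipping $s_i$ changes only the reward laws in stretch $i$. The two laws of the history thus have KL divergence at most $37n\Delta^2=1/2$, and total variation distance at most $1/2$.

In each period of the stretch, with probability $1/4$ and independently of the past, neither box 1 nor box 2 yields $\mathbf e_d$. The sign $s_i$ then determines which of them maximizes $\xi_{at}$, and deploying any other box loses at least $2\Delta$ in (4). Averaged over $s_i$, the DM errs with conditional probability at least $1/4$. So the regret is at least $\Delta/8$ per period, and the total is of order $\sqrt{dT}$. ∎

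### EC.6.3. Proof of Part (b)

For $A$ below any absolute constant, the claim follows from the index term in part (a). So assume that $A$ is large. Set
$$k=\lceil\sqrt A\rceil,\qquad H=\lfloor m/k\rfloor,\qquad J=\lfloor A/2\rfloor,\qquad n=\Big\lfloor\frac T{HJ}\Big\rfloor,\qquad\Delta^2=\frac{c_1A}{n\log A},$$
where $c_1=10^{-7}$.

Let $\upsilon$ be the uniform law on $\{\pm1\}^k$. We use the inequality of Marton (1986): every law $\nu$ on $\{\pm1\}^k$ has a coupling with $\upsilon$ whose expected Hamming distance is at most $\sqrt{k\,\mathrm{KL}(\nu\|\upsilon)/2}$.

**Step 1: Construction.** We use the instances of EC.6.1. Form $H$ disjoint blocks of $k$ coordinates and use them one after another. Each block lasts for $J$ phases of $n$ periods.

On a given block, $\rho_a$ equals $\Delta s_a/\sqrt k$, where the vectors $s_a\sim\upsilon$ are independent across boxes and blocks. During a phase, $\psi$ equals $y/\sqrt k$ on the current block and zero elsewhere, for some $y\in\{\pm1\}^k$. Thus
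$$\sigma_{at}=\Delta\langle s_a,y\rangle/k.$$
Since $n\ge Tk/(Am)$ and $T\ge A^2m^2$, we have $\Delta^2m/k\le c_1$. So $\Delta\le1/8$, and $\mathcal B=[-\Delta/\sqrt k,\Delta/\sqrt k]^m$ has diameter at most one.

At the start of a phase, let $\nu_a$ be the law on $\{\pm1\}^k$ proportional to the likelihood of the costs observed from box $a$ in this block. Let $\mathcal C$ be the set of boxes not yet *planted* in this block, so that $|\mathcal C|\ge A/2$.

The adversary plants a uniformly chosen $a^*\in\mathcal C$. We may regard the planting order as drawn in advance. It then draws $y$ from its conditional law given $s_{a^*}$ under Marton's coupling of $\nu_{a^*}$ with $\upsilon$.

Let $\mathcal H$ consist of the DM's observations before the phase, together with the identities and sign vectors of the boxes planted earlier in the block. For $a\in\mathcal C$, the vector $s_a$ enters the likelihood of $\mathcal H$ only through the costs of box $a$. So, given $\mathcal H$, the vectors $(s_a)_{a\in\mathcal C}$ are independent with laws $\nu_a$. Consequently,
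$$\text{given }(\mathcal H,a^*),\quad y\sim\upsilon\ \text{ and }\ (y,s_{a^*})\text{ is independent of }(s_a)_{a\ne a^*}. \tag{16}$$

We show that each block has regret at least $Jn\Delta/32$. If the expected number of queries in the block exceeds $2Jn$, this follows from the last term of (14). Assume from now on that it does not.

**Step 2: The other boxes have small indices.** Let $x_0^2=12\log A/k$. For large $A$ we have $2A^{-4}\le x_0^2\le1/16$. By (16) and Hoeffding's inequality, in each phase
$$\mathbb P\Big(\max_{a\ne a^*}|\sigma_{at}|>x_0\Delta\Big)\le2A^{-5}. \tag{17}$$

**Step 3: The planted box has a large index.** The quantity $\mathbb E\sum_{a\in\mathcal C}\mathrm{KL}(\nu_a\|\upsilon)$ is the mutual information between $(s_a)_{a\in\mathcal C}$ and the DM's earlier observations, conditional on the identities and sign vectors of the earlier planted boxes.

Apply the chain rule. Under this conditioning, only the costs of boxes in $\mathcal C$ carry information. Comparison with the cost law at index zero shows that each such observation contributes at most $22\,\mathbb E\sigma_{at}^2$. These boxes were unplanted in all earlier phases, and a phase contains at most $An$ queries. So (17) gives
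$$\mathbb E\sum_{a\in\mathcal C}\mathrm{KL}(\nu_a\|\upsilon)\le22\Delta^2\big(2Jn\,x_0^2+2JnA^{-4}\big)\le66Jn\Delta^2x_0^2\le\frac{396c_1A^2}k.$$
Since $|\mathcal C|\ge A/2$ and $A\le k^2$, it follows that $\mathbb E\,\mathrm{KL}(\nu_{a^*}\|\upsilon)\le792c_1k$.

By Marton's and Jensen's inequalities, the expected Hamming distance between $s_{a^*}$ and $y$ is at most $k\sqrt{396c_1}$. By Markov's inequality, this distance exceeds $k/4$ with probability less than $1/16$. Otherwise $\sigma_{a^*t}\ge\Delta/2$. Together with (17), this shows that with probability at least $7/8$ the planted index exceeds every other index by at least $\Delta/4$.

**Step 4: The DM does not find the planted box.** Condition on $(\mathcal H,y)$. By (16), $a^*$ is still uniform on $\mathcal C$.

Let $\mathbb P_a$ be the law of the first $n$ queries and costs of the phase given $a^*=a$. Let $\mathbb P_0$ be their law when $s_b\sim\nu_b$ independently for all $b\in\mathcal C$. By (16), the sign vectors under $\mathbb P_0$ and $\mathbb P_a$ can be coupled so that only $s_a$ differs. The index of box $a$ then differs by at most $2\Delta$.

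Joint convexity of the KL divergence and the chain rule give $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le88\Delta^2\,\mathbb E_0N_a$. Also $n\Delta^2\le|\mathcal C|/704$. Hence (15) yields $\mathbb E[n-N_{a^*}]\ge n/4$.

**Step 5: Summation.** By (14) and Steps 3 and 4, each phase has regret at least
$$\frac\Delta4\Big(\frac n4-\frac n8\Big)=\frac{n\Delta}{32}.$$
This proves the claim for each block. Finally, $T/2\le HJn\le T$ and $HJ\ge m\sqrt A/12$, so
$$R_T\ge\frac{HJn\Delta}{32}\ge\frac T{64}\sqrt{\frac{c_1AHJ}{T\log A}}\ge c\,A^{3/4}\sqrt{\frac{mT}{\log A}}.\qquad∎$$
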